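# A Tight Pass Lower Bound for Fractional Assignment Problems on Layered Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a ratio objective can multiply the number of passes over the edge list that an algorithm with limited memory needs to solve an assignment problem. Consider a bipartite graph with $n$ vertices on each side, integer weights $c_{ij}$ and positive integer weights $d_{ij}$. The *fractional assignment problem* asks for a perfect matching whose ratio of $c$-weight to $d$-weight is smallest. We study *layered graphs*, in which a perfect matching is a choice of one path in each of $k$ acyclic networks of depth $h$. On these graphs the linear assignment problem takes $h+1$ passes.

Let the memory be $n\log^a n$ bits for a fixed $a\ge2$, let $h\ge 8$ be even, and let $k$ and $h$ be at most a small constant times $\log n/\log\log n$. We prove that every randomized algorithm for the fractional problem needs $\Omega(kh)$ passes for weights $|c_{ij}|\le n^{O(k)}$ and $d_{ij}<D=(\log n)^{\Theta(k)}$. Dinkelbach's method attains this bound. On this class, therefore, an overhead of order $\log D/\log\log n$ over the linear problem cannot be avoided.

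**Key Words.** Combinatorial Optimization, Fractional Programming, Assignment Problems, Parametric Programming, Streaming Algorithms, Lower Bounds.

## 1 Introduction

A ratio of two linear functions is usually minimized by solving a sequence of linear problems. The total cost is then the number of trial values times the cost of one linear problem. Consecutive linear problems resemble each other, so one may hope to share the work among them. This paper proves a limit on such sharing.

Let $G=(I,J,E)$ be a simple bipartite graph with $|I|=|J|=n$ and $|E|=m$. An *assignment* is a perfect matching, and we assume that one exists. Each edge has an integer weight $c_{ij}$ and a positive integer weight $d_{ij}$. We write $c(X)$ and $d(X)$ for the sums of these weights over an edge set $X$. The problem is

$$(\mathbf{FAP}):\quad \text{minimize } c(X)/d(X)\ \text{ over all assignments } X .$$

Its optimal value is $\lambda^*$. Put $C=\max\{1,\max|c_{ij}|\}$ and $D=\max d_{ij}+1$.

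Shigeno, Saruwatari and Matsui [16] solve **FAP** in $O(\sqrt n\,m\log D\log(nCD))$ time. They solve each linear problem only approximately, starting from the previous solution. For $D\le nC$, their bound exceeds that of Orlin and Ahuja [14] for the linear problem by a factor of order $\log D$. We ask whether any overhead of this kind belongs to the problem itself.

We answer this question in the *semi-streaming* model. An algorithm scans the list of weighted edges several times, in an order fixed by an adversary, and has $n\,\mathrm{polylog}\,n$ bits of memory. Computation and random bits are free. From its final memory it must output $\lambda^*$ or an optimal assignment, with probability at least $2/3$. Its cost is the number of passes. It need not follow the parametric approach.

We compare the two problems on a class where the linear one is well understood. A *block of depth $h$* is a directed graph without parallel arcs whose vertices lie in layers $0,\dots,h$. Every arc goes from one layer to the next. Layer $0$ consists of a source and layer $h$ of a sink, and the other vertices are *inner*.

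Take $k$ disjoint blocks of depth $h$. Let $I$ contain a copy of every vertex except the sinks, and $J$ a copy of every vertex except the sources. Put an edge $(x,y)$ for each arc from $x$ to $y$, and an *idle edge* $(x,x)$ for each inner vertex $x$. We call the result a *$(k,h)$-layered graph*. Since blocks are acyclic, an assignment consists of one source–sink path in each block and the idle edges of all remaining vertices. Algorithms are told the block and layer of each vertex.

On these graphs the linear problem takes $h+1$ passes, whatever $k$ is. Our main result, Theorem 8, is that the fractional problem takes $\Theta(kh)$ passes. It holds with $n\log^an$ bits of memory, for fixed $a\ge2$, even $h\ge8$, and $k,h$ up to a small constant times $\log n/\log\log n$. The weight bounds are $C=n^{\Theta(k)}$ and $D=(\log n)^{\Theta(k)}$. There are three consequences.

* On this class, the overhead of the ratio is of order $\log D/\log\log n$. Approximate solutions and warm starts save at most a constant factor in passes over Dinkelbach's method with every linear problem solved from scratch.
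* At depth $8$, the linear problem takes $9$ passes, while the fractional problem with $O(\log^2n)$-bit weights needs $\Omega(\log n/\log\log n)$.
* On general graphs, **FAP** needs $\Omega((\log n/\log\log n)^2)$ passes with $O(\log^2 n)$-bit weights, and $\Omega((\log n/\log\log n)^{3/2})$ passes with $C,D\le n^2$. The published lower bounds known to us are at most logarithmic.

These are bounds on passes. They do not rule out removing $\log D$ from the running time in [16] on a random access machine.

Section 2 gives the upper bounds and reviews earlier lower bounds. Section 3 explains the idea and proves two lemmas on communication protocols. Section 4 constructs the hard instances, and Section 5 proves the lower bound.

## 2 Previous works

The parametric approach studies the linear problem

$$(\mathbf{FAP}(\lambda)):\quad \text{minimize } c(X)-\lambda d(X)\ \text{ over all assignments } X .$$

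Denote its optimal value by $z(\lambda)$. Since $d(X)>0$, we have $z(\lambda)=0$ exactly when $\lambda=\lambda^*$.

Dinkelbach's method [7] repeatedly replaces $\lambda$ by the ratio of an optimal solution of $\mathbf{FAP}(\lambda)$. Its standard convergence estimate (see Schaible [15]) gives the second part of the following proposition.

**Proposition 1** *The following hold on $(k,h)$-layered graphs.*

(1) *The linear assignment problem with integer weights of absolute value at most $W$ can be solved in $h+1$ passes with $O(n\log(nW))$ bits.*

(2) *If $khD\le\sqrt n$, then* **FAP** *can be solved in $O(h\log(nCD)/\log n)$ passes with $O(n\log(nCD))$ bits.*

**Proof.** (1) Store the idle edges in the first pass. From the weight of each arc, subtract the weight of the idle edge at its head, if there is one. It remains to find a shortest path in each block. Each further pass computes distances and predecessors for one more layer, in all blocks at once.

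(2) Start with $\lambda=C\ge\lambda^*$. Let $X$ be optimal for $\mathbf{FAP}(\lambda)$, let $\lambda'$ be its ratio, and let $X^*$ be optimal for **FAP**. Then $d(X)(\lambda'-\lambda)\le d(X^*)(\lambda^*-\lambda)$. Also $|X\setminus X^*|\le 2kh$ and $d(X)\ge n$. Hence

$$0\le\lambda'-\lambda^*\le\Big(1-\frac{d(X^*)}{d(X)}\Big)(\lambda-\lambda^*)\le\frac{2}{\sqrt n}(\lambda-\lambda^*).$$

The initial error is at most $2C$, and distinct ratios differ by at least $1/(nD)^2$. Thus $O(\log(nCD)/\log n)$ iterations suffice. In each we clear denominators and apply (1). //

Earlier pass lower bounds for **FAP** come from the linear problem. Guruswami and Onak [9], building on Feigenbaum et al. [8], proved that perfect matching and reachability need $\Omega(\log n/\log\log n)$ semi-streaming passes. Chen et al. [6] proved nearly quadratic memory bounds for $o(\sqrt{\log n})$ passes. Liu et al. [11] proved that $(1-\varepsilon)$-approximate matching needs $\Omega(\log(1/\varepsilon))$ passes. See [10] for a recent account of the bounds for reachability. Results of this type cannot distinguish the fractional problem from the linear one.

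Lower bounds for searching a stream are known for selection [12] and for low-dimensional linear programming [5, 3]. In those instances, one step of the search costs a constant number of passes. Our task is to make the search cost and the path-finding cost multiply.

We borrow several ingredients.

* The nested intervals follow the pattern of [12, 5, 3].
* The two branching searches that meet in a middle layer come from [9]. A planted meeting is used by Assadi, Hoppenworth and Sundaresan [2].
* The argument that one pass reveals one pointer goes back to Nisan and Wigderson [13].
* Hiding a pointer in a set intersection is due to Assadi, Chen and Khanna [1], who obtained polynomial pass bounds for other problems, including weighted minimum $s$–$t$ cut.
* Lemma 3 is the set disjointness argument of Bar-Yossef et al. [4], in the form we need.

What is new here is the use of the ratio to force an order on disjoint blocks, and an analysis in which the errors of the blocks only add.

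## 3 Basic ideas

Every block is an overlay of many networks on the same vertices, and each network has a *label*. The weights ensure that a shortest path at $\lambda=\lambda^*$ in block $j$ uses only the label given by the leading digits of $\lambda^*$. That path determines the next digit. Thus the blocks depend on each other through the ratio, although they share no vertex.

An algorithm might work on all labels of a later block before it knows which one matters. We prevent this by putting a *gate* at each end of the block. Finding the way through a gate takes so much information that it can be done for only a few labels. Between the gates are layers of random *tables*, which take $\Omega(h)$ passes to cross once the label is known.

To make this precise, we cut the edge list into consecutive pieces and give each piece to a player. The players simulate a deterministic algorithm by writing its memory on a blackboard in turn. Below, $\tau$ denotes an initial part of the transcript, of a fixed length at most $\Lambda$ bits.

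The inputs that produce a given $\tau$ form a product set, with one factor for each player. We call the members of a factor *consistent* with $\tau$. This gives the following standard fact.

**Observation** *Suppose that the random data are divided into independent groups, and that each player's input is a function of one group. Then the groups remain independent given $\tau$. The conditional law of a group changes only when one of its players writes.*

We measure information in nats, so $\tau$ has entropy at most $\Lambda$. We also use the formula

$$\mathrm{TV}(P,Q)=\mathbf E_P\max\{0,\,1-Q/P\}\tag{3.1}$$

for total variation distance.

A *table* $f$ is an array held by one player, with independent uniform entries in $\mathbb Z_w$. Its positions are called *cells*. Fix $0<\eta\le1$. A value $y$ is *heavy* at cell $e$ if $\Pr[f(e)=y\mid\tau]>(1+\eta)/w$. Put

$$\kappa_e(\tau)=\Pr[f(e)\text{ is heavy at }e\mid\tau].$$

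If $f$ is independent of the other inputs, its conditional law is uniform on the consistent tables. In that case the function $\kappa_e$ does not depend on the law of the other inputs.

**Lemma 2** *If a table is independent of the other inputs, then $\mathbf E\sum_e\kappa_e(\tau)\le 8\Lambda/\eta^2$.*

**Proof.** Fix $\tau$ and $e$, and put $p_y=\Pr[f(e)=y\mid\tau]$ and $x_y=wp_y$. The relative entropy of $p$ from the uniform law is $\sum_y(x_y\ln x_y-x_y+1)/w$. All terms are nonnegative. The term of a heavy value is

$$p_y(\ln x_y-1+1/x_y)\ge p_y(1-1/x_y)^2/2\ge p_y\eta^2/8 .$$

Averaging over $\tau$ gives $\mathbf E\kappa_e\le 8I(f(e);\tau)/\eta^2$. The entries are independent, so $\sum_eI(f(e);\tau)\le I(f;\tau)\le\Lambda$. //

A *gate* is a pair of bit arrays $\alpha,\beta$ with the same cells, held by two players. Independently for each cell $e$, draw a fair coin $\omega_e\in\{1,2\}$ and a fair bit $\xi_e$. Set $(\alpha_e,\beta_e)=(\xi_e,0)$ if $\omega_e=1$, and $(\alpha_e,\beta_e)=(0,\xi_e)$ otherwise. To *open* cell $e$ means to overwrite it by $(1,1)$.

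Let $\Gamma(\tau)$ be the probability that both arrays are consistent with $\tau$. Let $\Gamma_e(\tau)$ be the same probability after $e$ is opened. Put

$$\gamma_e(\tau)=\max\{0,\,1-\Gamma_e(\tau)/\Gamma(\tau)\}.$$

**Lemma 3** *If an unopened gate is independent of the other inputs, then $\mathbf E\sum_e\gamma_e(\tau)^2\le160\Lambda$.*

**Proof.** Write $\Delta(P,Q)=\|\sqrt P-\sqrt Q\|_2$, so that $\Delta^2=2-2\sum\sqrt{PQ}$. Recall that $\Delta^2$ is jointly convex, does not increase when we pass to marginals, and is at most the relative entropy.

Fix $e$, and let $\omega_{-e}$ be the other coins. Let $P_{ab}$ be the law of $(\omega_{-e},\tau)$ when $(\alpha_e,\beta_e)$ is set to $(a,b)$. Put $x=\Delta(P_{00},P_{10})$ and $y=\Delta(P_{00},P_{01})$.

Given $\omega_{-e}$, the remaining entries of $\alpha$ are independent of those of $\beta$. The product structure therefore gives $P_{11}P_{00}=P_{10}P_{01}$ pointwise, and so

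$$\Delta(P_{11},P_{00})=\Delta(P_{10},P_{01})\le x+y .$$

By the triangle inequality, the squared distance from $P_{11}$ to each of $P_{00},P_{10},P_{01}$ is at most $5(x^2+y^2)$.

Let $\pi$ and $\pi_e$ be the laws of $\tau$ before and after opening $e$. Then $\pi$ is a marginal of a mixture of $P_{00},P_{10},P_{01}$, and $\pi_e/\pi=\Gamma_e/\Gamma$. Since $1-r\le2(1-\sqrt r)$ for $0\le r\le1$, we get

$$\mathbf E\gamma_e^2\le4\Delta(\pi,\pi_e)^2\le20(x^2+y^2).$$

Suppose that a fair bit selects between two laws $P$ and $Q$ with average $M$. Its mutual information with the sample is at least $(\Delta(P,M)^2+\Delta(Q,M)^2)/2\ge\Delta(P,Q)^2/4$. Applying this for both values of $\omega_e$ gives $I(\xi_e;\tau\mid\omega)\ge(x^2+y^2)/8$. Finally, the bits $\xi_e$ are independent given $\omega$, so $\sum_eI(\xi_e;\tau\mid\omega)\le\Lambda$. //

## 4 Construction

From now on $n$ is sufficiently large, logarithms are binary, and the memory is $sn$ bits. We assume that the integers $s,k,h$ satisfy

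$$s\ge\log^2n,\qquad k\ge1,\qquad h\ge8\text{ is even},\qquad \max\{k,h\}\le\frac{\log n}{36\log s}.\tag{4.1}$$

Set

$$q=\frac{h-6}2,\qquad B=s^9,\qquad w=\Big\lfloor\frac n{kh}\Big\rfloor,\qquad\eta=\frac1{20kh},\qquad\Lambda=(kh)^2sn .$$

Then

$$B^k\le n^{1/4},\qquad B^{k+h}\le\sqrt n\le w,\qquad \eta B\ge1,\qquad 320\Lambda\le\eta^4Bw.\tag{4.2}$$

For the last inequality, $kh\le s$ and $w\ge n/(2kh)$ give $320\Lambda/(\eta^4w)\le640\cdot20^4s^8\le B$.

We first describe the arcs. Put $U_j=\{0,\dots,B^{j+1}-1\}$. The labels of block $j$, for $1\le j\le k$, are the elements of $U_{j-1}$. The numbers $0,\dots,B-1$ are also used as *colours*.

The left half of block $j$ has the source and layers $Y_{-2},Y_{-1},Y_0,\dots,Y_q$, each a copy of $\mathbb Z_w$. Its arcs are as follows.

* There is an unlabelled arc from the source to every vertex of $Y_{-2}$.
* There is a gate $(\alpha,\beta)$ with cells $(u,y)\in U_{j-1}\times\mathbb Z_w$. If $\alpha_{(u,y)}=1$, there is an arc from $y\in Y_{-2}$ to $y+u\in Y_{-1}$. If $\beta_{(u,y)}=1$, there is an arc from $y+u\in Y_{-1}$ to $y\in Y_0$. These arcs have label $u$. No two are parallel, since $|U_{j-1}|\le w$.
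* For $i=1,\dots,q$, there is a table $f_i$ with cells $(u,b,y)$, where $u$ is a label, $b$ is a colour and $y\in\mathbb Z_w$. The cell gives an arc from $y\in Y_{i-1}$ to $f_i(u,b,y)\in Y_i$, with label $u$ and colour $b$. An arc given by more than one cell is omitted.

The right half is built in the same way, with all arcs reversed and the sink in place of the source. Its data carry primes. The two halves share the layer $Y_q$, so the depth is $2q+6=h$.

The blocks give $k((h-1)w+1)\le n$ vertices on each side of the bipartite graph. We reach exactly $n$ by adding inner vertices without arcs.

Next we plant a path in each block. The *hidden data* $H$ consist of a label $v_0\in U_0$ and, for every block, starting points $y_0,y_0'\in\mathbb Z_w$ and colours $a_1,\dots,a_q,a'_1,\dots,a'_q$. All of these are uniform and independent. We omit the block index from the notation. In block $j$ define

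$$v_j=Bv_{j-1}+a_1,\qquad e_i=(v_{j-1},a_i,y_{i-1}),\qquad y_i=f_i(e_i)\quad(1\le i\le q).$$

Define $e'_i$ and $y'_i$ in the same way from the primed data, with the same label $v_{j-1}$.

**Construction**

1. Draw $H$, all gates and all tables independently. Call the resulting law $\mathcal P_0$.
2. For $j=1,\dots,k$, do the following in block $j$.
   * *Open:* open cell $(v_{j-1},y_0)$ of the left gate and cell $(v_{j-1},y'_0)$ of the right gate. Call the resulting law $\mathcal Q_j$.
   * *Join:* overwrite $f'_q(e'_q)$ by $y_q$. Call the resulting law $\mathcal P_j$.

The hard distribution is $\mathcal P_k$. Call an outcome *good* if each block $j$ has the following two properties.

(a) Some source–sink path uses no label other than $v_{j-1}$.

(b) On every such path, the arc from $Y_0$ to $Y_1$ in the left half has colour $a_1$.

**Lemma 4** *Under $\mathcal P_k$, the outcome is good with probability at least $9/10$.*

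**Proof.** Fix a block. The opened cells and the cells $e_i,e'_i$ give a path as in (a), unless one of its $2q$ table arcs is omitted. For each of these arcs, fewer than $B^{k+1}$ other cells could give the same arc, and each does so with probability $1/w$. Thus (a) fails with probability at most $2qB^{k+1}/w$.

A path as in (a) must cross each gate at its opened cell. For a sequence $\mathbf b$ of $q$ colours, let $F(\mathbf b)\in Y_q$ be the vertex reached from $y_0$ through the cells with these colours and label $v_{j-1}$. Define $F'(\mathbf b)$ likewise on the right, before joining.

The probability that $F(\mathbf b)=F'(\mathbf b')$ for some $\mathbf b,\mathbf b'$ is at most $B^{2q}/w$. If $b_1\ne a_1$, then $F(\mathbf b)=y_q$ with probability at most $q/w$, because the two walks read different cells until they first meet. After joining, each right walk ends at its old endpoint or at $y_q$. Hence (b) fails with probability at most $(B^{2q}+qB^q)/w$.

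Since $w\ge B^{k+2q+6}$, the sum of these bounds over all blocks is below $1/10$. //

We now define the weights. They depend on a positive integer $g$, which will be $1$ or $n$. Put

$$K=n+khgB^k,\qquad R=4B\lceil K/g\rceil,\qquad\rho_j=R^{k-j+1}.$$

If $u\in U_j$ has base-$B$ digits $x_0,\dots,x_j$, most significant first, put

$$\mu_j(u)=\sum_{i=0}^jx_iR^{k-i}.$$

Each $\mu_j$ is strictly increasing, and the values of $\mu_{j-1}$ are multiples of $\rho_j$.

An arc of block $j$ with label $u$ receives the *basic weights*

$$c=g\sum_{t=1}^u\big(\mu_{j-1}(t)-\rho_j/4\big),\qquad d=g(u+1).$$

Let $\ell_{j,u}(\lambda)=c-\lambda d$ for these weights, and define

$$\Phi(\lambda)=-\big(n-k(h-2)\big)\lambda+(h-2)\sum_{j=1}^k\min_{u\in U_{j-1}}\ell_{j,u}(\lambda).$$

The function $\Phi$ involves no random data. It is decreasing and $K$-Lipschitz, it takes integer values at integers, and $\Phi(0)=0$.

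Unlabelled arcs and idle edges receive $c=0$ and $d=1$. Finally we make two changes.

* Each arc leaving the source of block $1$ receives $c=-\Phi(\mu_0(v_0))$.
* In the left half of block $j$, an arc from $Y_0$ to $Y_1$ with label $u$ and colour $b$ has its $c$-weight increased by the *surcharge* $\Phi(\mu_{j-1}(u))-\Phi(\mu_j(Bu+b))$.

Since $\mu_j(Bu+b)-\mu_{j-1}(u)=bR^{k-j}$, every surcharge in block $j$ lies between $0$ and $KBR^{k-j}\le g\rho_j/4$.

**Lemma 5** *For every good outcome, $\lambda^*=\mu_k(v_k)$. In particular, $\lambda^*$ determines $v_k$. The weights satisfy*

(1) *$C\le n^{2k+4}$ and $D\le B^k+1$ if $g=1$;*

(2) *$C,D\le nB^{(k+2)^2}$ if $g=n$.*

**Proof.** Put $\lambda=\mu_k(v_k)$. Fix $j$ and write $v=v_{j-1}$. Since $R\ge2B$, we have $0\le\lambda-\mu_{j-1}(v)\le\rho_j/2$. The difference

$$\ell_{j,u}(\lambda)-\ell_{j,u-1}(\lambda)=g\big(\mu_{j-1}(u)-\rho_j/4-\lambda\big)$$

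is therefore at most $-g\rho_j/4$ for $1\le u\le v$, and at least $g\rho_j/4$ for $u>v$. So $\ell_{j,u}(\lambda)\ge\ell_{j,v}(\lambda)+g\rho_j/4$ for every $u\ne v$.

Every path in block $j$ has $h-2$ labelled arcs, and its unlabelled arcs have the same cost for all paths. A single arc with a label other than $v$ adds at least as much cost as any surcharge. Hence a path as in (a) is shortest. By (b), its surcharge is $\Phi(\mu_{j-1}(v_{j-1}))-\Phi(\mu_j(v_j))$.

Every assignment has $n-k(h-2)$ unlabelled edges. Summing over the blocks, we obtain

$$z(\lambda)=\Phi(\lambda)-\Phi(\mu_0(v_0))+\sum_{j=1}^k\big(\Phi(\mu_{j-1}(v_{j-1}))-\Phi(\mu_j(v_j))\big)=0 .$$

Thus $\lambda=\lambda^*$.

All values $\mu_j(u)$ lie in $[0,R^{k+1})$, so $C\le2KR^{k+1}$. Also $D\le gB^k+1$. If $g=1$, then $K\le2n$ and $R\le n^2$. If $g=n$, then $2K\le nB^{k+1}$ and $R\le B^{k+2}$. These give (1) and (2). //

## 5 Analysis of the construction

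Each table has one player and each gate has two. A player puts the arcs given by its array into the stream. It can compute their weights, which depend only on labels and colours. One last player knows $v_0$ and supplies all unlabelled arcs and idle edges.

The stream lists block $k$ first, then block $k-1$, and so on down to block $1$. The edges of the last player come at the end. Within a block, the order of the players is

$$f_q,\ f'_q,\ f_{q-1},\ f'_{q-1},\ \dots,\ f_1,\ f'_1,\ \alpha,\ \beta,\ \alpha',\ \beta' .$$

Fix a deterministic algorithm with $kq$ passes and $sn$ bits of memory. We run it within these limits on all inputs, including those with no assignment. There are at most $kh$ players, so the transcript has at most $\Lambda$ bits.

Let $\Pi_j$ be the transcript of the first $jq$ passes, followed by the messages of blocks $k,\dots,j+1$ in the next pass. Thus $\Pi_k$ is the whole transcript. Define

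$$\delta_j=\max_L\ \mathcal P_j\big[v_j\in L(\Pi_j)\big],$$

where $L$ ranges over the rules that assign to each transcript a subset of $U_j$ of size at most $\eta B$.

Under $\mathcal P_0$, the label $v_0$ is uniform on $B$ values and independent of $\Pi_0$. Hence $\delta_0\le\eta$. We will show that each block increases this quantity by at most $h\eta$. The first step is that opening block $j$ is hardly visible in $\Pi_{j-1}$.

**Lemma 6** *For $1\le j\le k$, the laws of $(\Pi_{j-1},H)$ under $\mathcal P_{j-1}$ and $\mathcal Q_j$ have total variation distance at most $\delta_{j-1}+3\eta$.*

**Proof.** Use the notation of Lemma 3 for the two gates of block $j$, with $\tau=\Pi_{j-1}$. Put $e=(v_{j-1},y_0)$ and $e'=(v_{j-1},y'_0)$.

Given $H$, the left gate, the right gate and the remaining inputs are independent under both laws. Opening therefore multiplies the probability of $(\tau,H)$ by $(\Gamma_e/\Gamma)(\Gamma'_{e'}/\Gamma')$. By (3.1), the distance is at most

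$$\mathbf E\min\{1,\gamma_e+\gamma'_{e'}\}.$$

Here and in the rest of this proof, the law is $\mathcal P_{j-1}$.

Call a label $u$ *exposed* if $\sum_y\big(\gamma_{(u,y)}^2+(\gamma'_{(u,y)})^2\big)>\eta^2w$. The set of exposed labels is a function of $\tau$. By Lemma 3 and (4.2), its expected size is at most $320\Lambda/(\eta^2w)\le\eta^2B$. So its size exceeds $\eta B$ with probability at most $\eta$. Take this set as the list $L$ whenever its size is at most $\eta B$. It follows that $v_{j-1}$ is exposed with probability at most $\delta_{j-1}+\eta$.

The points $y_0,y'_0$ are uniform and independent of $(\tau,v_{j-1})$. If $v_{j-1}$ is not exposed, the Cauchy–Schwarz inequality bounds the averages of $\gamma_e$ and $\gamma'_{e'}$ over these points by $\eta$ each. This proves the lemma. //

The second step is that joining block $j$ remains hardly visible for $q$ more passes.

**Lemma 7** *For $1\le j\le k$, we have $\delta_j\le\delta_{j-1}+h\eta$.*

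**Proof.** Probabilities refer to $\mathcal Q_j$ unless stated otherwise. We apply the Observation with the following independent groups: each table of block $j$, each hidden colour of block $j$, and all remaining data together. Under $\mathcal Q_j$, these colours affect no input.

For $1\le i\le q$, let $\sigma_i$ be the transcript through the message of the holder of $f'_i$ in pass $(j-1)q+i$. Heavy values and the numbers $\kappa_e$ for $f_i$ are taken with respect to $\sigma_i$, and likewise for $f'_i$. Say that *left step $i$ fails* if $y_i$ is heavy at $e_i$. Define failure on the right in the same way.

*The first step.* Let $A$ be the event that $\kappa_{e_1}>\eta$ or $\kappa'_{e'_1}>\eta$. Since $\sigma_1$ is an initial part of $\Pi_{j-1}$, this event is determined by $(\Pi_{j-1},H)$.

Under $\mathcal P_{j-1}$, the pair $(a_1,y_0)$ is uniform on $Bw$ values and independent of $(\sigma_1,v_{j-1})$. By Lemma 2 and (4.2), the expectation of $\kappa_{e_1}$ under that law is at most $8\Lambda/(\eta^2Bw)\le\eta^2/40$. The same holds on the right, so $\mathcal P_{j-1}[A]\le\eta$. Lemma 6 now gives

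$$\mathcal Q_j[A]\le\delta_{j-1}+4\eta .\tag{5.1}$$

Given $\sigma_1$, the table $f_1$ is independent of $(e_1,e'_1)$. Hence the probability that $A$ does not occur and left step $1$ fails is at most $\eta$.

*Later steps.* Let $2\le i\le q$, and condition on $\sigma_i$ and $e_{i-1}$. The cell $e_{i-1}$ is a function of groups other than $f_{i-1}$, $a_i$ and $f_i$. So these three remain independent, with the same laws as given $\sigma_i$ alone.

The holder of $f_{i-1}$ does not write between $\sigma_{i-1}$ and $\sigma_i$. Thus, for each $y$, the conditional probability that $y_{i-1}=y$ and step $i-1$ does not fail is at most $(1+\eta)/w$. The colour $a_i$ is uniform. Therefore the conditional probability that step $i$ fails while step $i-1$ does not is at most

$$\frac{1+\eta}{Bw}\sum_e\kappa_e(\sigma_i),$$

where the sum is over all cells of $f_i$. By Lemma 2 and (4.2), its expectation is at most $\eta$. Adding over the steps, we get

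$$\mathcal Q_j[A\text{ does not occur and left step }q\text{ fails}]\le q\eta .\tag{5.2}$$

The same bound holds on the right.

*Joining.* Put $Z=(\Pi_j,e_1,e'_1)$. It determines $A$ and $v_j$. Let

$$p(y)=\mathcal Q_j[y_q=y\text{ and left step }q\text{ does not fail}\mid Z],\qquad\varphi=1-\sum_yp(y),$$

and define $p'$ and $\varphi'$ on the right.

The holder of $f_q$ does not write between $\sigma_q$ and the end of $\Pi_j$, and $f_q$ is independent of $(e_1,e'_1,e_q)$ given $\Pi_j$. Hence $p(y)\le\theta$, where $\theta=(1+\eta)/w$. Likewise $p'(y)\le\theta$.

The two walks are independent given $Z$. From $(\theta-p(y))(\theta-p'(y))\ge0$ we obtain

$$w\,\mathcal Q_j[y_q=y'_q\mid Z]\ \ge\ w\sum_yp(y)p'(y)\ \ge\ (1+\eta)(1-\eta-\varphi-\varphi').$$

The left side is nonnegative, so it is at least $1-\eta-\varphi-\varphi'$.

Given all data other than $f'_q$, the cell $e'_q$ and the vertex $y_q$ are fixed, and $f'_q$ is uniform. So joining has the same effect as conditioning on the event $y_q=y'_q$, whose probability is $1/w$. Consequently $w\,\mathcal Q_j[y_q=y'_q\mid Z]$ is the ratio of the probabilities of $Z$ under $\mathcal P_j$ and $\mathcal Q_j$. By (3.1), (5.1) and (5.2), the two laws of $Z$ have total variation distance at most

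$$\mathbf E\min\{1,\eta+\varphi+\varphi'\}\le\mathcal Q_j[A]+\eta+2q\eta\le\delta_{j-1}+(2q+5)\eta .$$

Under $\mathcal Q_j$, the last digit $a_1$ of $v_j$ is uniform and independent of $(\Pi_j,v_{j-1})$. So a list of size at most $\eta B$ contains $v_j$ with probability at most $\eta$. Under $\mathcal P_j$ this probability is therefore at most $\delta_{j-1}+(2q+6)\eta$, and $2q+6=h$. //

We can now prove the main result.

**Theorem 8** *Let $n$ be sufficiently large, and let $s,k,h$ satisfy (4.1). Consider* **FAP** *on $(k,h)$-layered graphs under either of the weight restrictions*

(1) *$C\le n^{2k+4}$ and $D\le s^{9k}+1$;*

(2) *$C,D\le n\,s^{9(k+2)^2}$.*

*Every randomized algorithm that uses $sn$ bits of memory, and outputs $\lambda^*$ or an optimal assignment with probability at least $2/3$, needs at least*

$$k(h-6)/2\ \ge\ kh/8$$

*passes. Under restriction (1) and with the same memory, $O(kh)$ passes suffice for* **FAP**, *and $h+1$ passes suffice for the linear assignment problem.*

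**Proof.** Suppose that an algorithm uses fewer than $kq$ passes. If it outputs an assignment, store the assignment and compute its ratio in one more pass. This fits in $sn$ bits. We may thus assume that the algorithm makes $kq$ passes and outputs $\lambda^*$.

Run it on $\mathcal P_k$, with $g=1$ in case (1) and $g=n$ in case (2). By Lemmas 4 and 5, it identifies $v_k$ with probability at least $(9/10)(2/3)=3/5$. Fix its random bits so that this remains true. Its answer is a list of size $1\le\eta B$ determined by $\Pi_k$, so $\delta_k\ge3/5$.

On the other hand, Lemma 7 gives $\delta_k\le(kh+1)\eta\le1/10$. This contradiction proves the lower bound.

Under restriction (1), we have $khD\le\sqrt n$ and $\log(nCD)=O(k\log n)=o(s)$. The upper bounds follow from Proposition 1. //

**Corollary 9** *Fix $a\ge2$, and let the memory be $sn$ bits with $s=\lceil\log^an\rceil$. The following pass lower bounds hold for* **FAP**.

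(1) *Let $h$ satisfy (4.1), and let $D_0$ be an integer with $s^9<D_0\le n^{1/4}$. Layered graphs of depth $h$ with $D\le D_0$ and $O(\log^2n)$-bit weights require $\Omega(h\log D_0/\log\log n)$ passes.*

(2) *Graphs with $O(\log^2n)$-bit weights require $\Omega((\log n/\log\log n)^2)$ passes.*

(3) *Graphs with $C,D\le n^2$ require $\Omega((\log n/\log\log n)^{3/2})$ passes.*

**Proof.** For (1), apply Theorem 8(1) with $k=\lfloor\log(D_0-1)/(9\log s)\rfloor$. For (2), apply it with the largest $k$ and $h$ allowed by (4.1). For (3), apply Theorem 8(2) with the largest allowed $h$ and $k=\lfloor\sqrt{\log n/(9\log s)}\rfloor-2$. //

## 6 Conclusion

In the range of Theorem 8(1), the number of passes needed for **FAP** is, up to a constant factor, the length of the parametric search times the cost of one linear problem. The lower bounds also hold for the minimum cost-to-time ratio cycle problem. To see this, connect the blocks in series and add a return arc with $c=0$ and $d=n-kh$. The cycles then have the same ratios as the assignments.

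Two questions are left open. Our separation of the fractional and linear problems is for layered graphs, and we have not shown that their worst-case pass complexities differ over all bipartite graphs. For weights bounded by a polynomial in $n$, we obtain an overhead of $\Omega(\sqrt{\log n/\log\log n})$, and we do not know whether a logarithmic overhead is necessary.
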